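# How Many Samples Do Residual-Permuted Sums Need? A Birthday Law for Arbitrary Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Residual-Permuted Sums (RPS) method builds confidence regions of exact level $p=1-q/m$ from $m-1$ random permutations. This letter asks how large these regions can be if nothing beyond identifiability is assumed about the regressors. For $d$ parameters, the worst-case sample complexity is of order $d^{1+1/q}$, so its exponent is not determined by the confidence level. We prove a finite-sample size bound that holds for every design. If $d^{q+1}/n^q\to c$, the largest possible probability of an unbounded region tends to $1-\exp(-\binom{m-1}{q}c)$. The impulse response experiment attains this limit, and no other co-regressor or test statistic improves the exponent. Above the threshold, the worst-case radius decreases to that of the classical ellipsoid in $q$ steps, which we compute together with their dependence on the largest leverage. The ellipsoidal outer-approximation needs order $d^2$ samples for every $q$.

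## I. Introduction

A confidence region for the parameters of a system should have the promised coverage, and it should be small. The ellipsoids of classical system identification meet both requirements asymptotically [1]. Randomized constructions meet the first one exactly for every sample size, but their size requires a separate analysis.

The Sign-Perturbed Sums (SPS) method [2] is such a construction for symmetric noises. Kolumbán, Vajk and Schoukens [3] introduced a variant based on permutations, and related its boundedness to an excitation condition involving the permutations drawn. Szentpéteri and Csáji [4] generalized this variant to RPS. They proved its strong consistency in fixed dimension, for finitely dependent regressors with fourth moments.

More is known about the size of SPS regions. Their boundedness was characterized in [5], and finite-sample size bounds were given in [6], [7]. The bound of [6] assumes that any $d$ regressors span the space. It applies once the largest leverage is $O(1/(d\log d))$, which requires at least order $d^2\log d$ samples. We are not aware of a corresponding bound for RPS.

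In statistics, finite-sample permutation tests for a regression coefficient with nuisance parameters were developed in [8]–[10]. It is known that power suffers when the design overlaps with a permuted copy of itself, and that choosing the permutations can help [11]–[13]. The closest observation to ours is the collinearity found for paired designs in [11]. A confidence region poses a different problem, since the same few permutations must exclude distant parameters in all directions at once.

Exact coverage of RPS holds for every deterministic design. It is therefore natural to ask how many samples make RPS informative for every design. We show that the answer comes from a birthday problem. The region becomes unbounded when $q$ permutations each move the same influential observation to an influential position, and asymptotically no design is worse than one with $d$ such positions.

We first prove a finite-sample size bound (Theorem 1). We then find the exact boundedness threshold (Theorem 2) and show that its order cannot be improved by changing the statistic (Theorem 3). Finally, we determine the worst-case radius (Theorem 4) and treat the ellipsoidal outer-approximation (EOA).

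## II. Problem Setting

This section fixes the model, the assumptions and the co-regressors.

### A. Data Generation

The observations are
$$Y_t\doteq\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},$$
where $\varphi_t,\theta^*\in\mathbb R^d$. We call $(\varphi_1,\dots,\varphi_n)$ the *design* and write $w\doteq(W_1,\dots,W_n)^{\mathrm T}$. Standard basis vectors are denoted by $e_j$, and the all-ones vector by $\mathbf 1$.

The *impulse design* has $\varphi_t=e_t$ for $t\le d$ and $\varphi_t=0$ for $d<t\le n$. It arises when a unit pulse is applied to a finite impulse response (FIR) system of order $d$.

### B. Assumptions

**A1.** *The noises $\{W_t\}$ are i.i.d. with variance $\nu^2\in(0,\infty)$ and arbitrary mean.*

**A2.** *The regressors are deterministic, and the vectors $\varphi_t-\bar\varphi$ span $\mathbb R^d$, where $\bar\varphi\doteq\frac1n\sum_t\varphi_t$.*

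Without the spanning condition, $\theta^*$ cannot be separated from the mean of the noise. Random regressors that are independent of the noises can be handled by conditioning.

In all asymptotic statements, $d\to\infty$ and $d/n\to0$, while $m$, $q$ and the noise distribution are fixed. The design may vary arbitrarily with $(d,n)$. We write $o_P(1)$ for terms tending to zero in probability, and "w.h.p." for "with probability tending to one". The letter $C$ denotes absolute constants.

### C. Co-regressor construction

We use the centered regressors as co-regressors, with the matching shaping matrix:
$$\psi_t\doteq\varphi_t-\bar\varphi,\qquad R_n\doteq\frac1n\sum_{t=1}^n\psi_t\psi_t^{\mathrm T}=\frac1n\sum_{t=1}^n\psi_t\varphi_t^{\mathrm T}.$$
Then $\hat\theta_n\doteq(nR_n)^{-1}\sum_t\psi_tY_t$ is the least-squares estimate with a fitted intercept. Other co-regressors are covered by Theorem 3.

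Let $U\in\mathbb R^{n\times d}$ have rows $u_t^{\mathrm T}$, where $u_t\doteq(nR_n)^{-1/2}\psi_t$. Then $U^{\mathrm T}U=I$ and $U^{\mathrm T}\mathbf 1=0$. The diagonal entries $h_t\doteq\|u_t\|^2$ of the projection $\Pi\doteq UU^{\mathrm T}$ are the *leverages*. They lie in $[0,1]$ and sum to $d$.

## III. The Residual-Permuted Sums Algorithm

Fix integers $m>q>0$ and let $p\doteq1-q/m$. Independently of each other and of the noises, draw uniform permutations $\sigma_1,\dots,\sigma_{m-1}$ of $[n]$ and a uniform permutation $\pi$ of $\{0,\dots,m-1\}$. Let $\sigma_0$ be the identity. With $\varepsilon_t(\theta)\doteq Y_t-\varphi_t^{\mathrm T}\theta$, define
$$S_i(\theta)\doteq R_n^{-1/2}\frac1n\sum_{t=1}^n\psi_t\,\varepsilon_{\sigma_i(t)}(\theta).$$
The RPS region $\mathcal C_{p,n}$ consists of those $\theta$ for which at least $q$ of the values $\|S_i(\theta)\|$, $i\ge1$, exceed $\|S_0(\theta)\|$. A tie counts as exceeding if $\pi(i)>\pi(0)$. By [4, Theorem 1], $\mathbb P(\theta^*\in\mathcal C_{p,n})=p$.

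### A. Normalized coordinates

Define the coordinate $x$ and the *relative radius* $r_n$ by
$$x(\theta)\doteq\frac{(nR_n)^{1/2}(\hat\theta_n-\theta)}{\nu\sqrt d},\qquad r_n\doteq\sup_{\theta\in\mathcal C_{p,n}}\|x(\theta)\|,$$
with $r_n=0$ for an empty region. In this coordinate, the classical $\chi^2$ ellipsoid with known $\nu$ is a ball whose radius tends to $1$.

Let $P_i$ be the matrix with $(P_iy)_t=y_{\sigma_i(t)}$, and put
$$\Pi_i\doteq P_i^{\mathrm T}\Pi P_i,\qquad Q_i\doteq U^{\mathrm T}P_iU,\qquad z_i\doteq\frac{U^{\mathrm T}P_i(I-\Pi)w}{\nu\sqrt d}.$$
Up to a multiple of $\mathbf 1$, the residual vector $\varepsilon(\theta)$ equals $\nu\sqrt d\,Ux+(I-\Pi)w$. Hence $S_i=\nu\sqrt{d/n}\,(Q_ix+z_i)$, where $Q_0=I$ and $z_0=0$. Thus
$$\theta\in\mathcal C_{p,n}\ \Longrightarrow\ \|x\|\le\|Q_ix+z_i\|\ \text{ for at least $q$ indices }i\ge1.\tag{1}$$
The converse holds if these inequalities are strict.

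The matrix $\mathbb E\Pi_i$, $i\ge1$, commutes with all permutation matrices, annihilates $\mathbf 1$ and has trace $d$. With $\rho\doteq d/(n-1)$, this gives
$$\mathbb E\Pi_i=\rho\,(I-\mathbf 1\mathbf 1^{\mathrm T}/n),\qquad \mathbb E\,Q_i^{\mathrm T}Q_i=\rho I.\tag{2}$$
Shifting the noises by a constant does not change $z_i$, so we may assume $\mathbb EW_t=0$. Given the permutations, $z_i$ has mean zero and covariance
$$(I-Q_iQ_i^{\mathrm T})/d\preceq I/d.\tag{3}$$
The radius will be controlled by the *overlap*
$$\Lambda\doteq\lambda_{\max}\Big(\sum_{i=1}^{m-1}Q_i^{\mathrm T}Q_i\Big).$$

### B. Noise lemma

**Lemma 1.** *Assuming A1 and A2, for every $i\ge1$ we have $\|z_i\|=1+o_P(1)$ and, uniformly in $x$,*
$$\|Q_ix+z_i\|^2=\|Q_ix\|^2+1+o_P(1)(1+\|x\|).\tag{4}$$

*Proof.* By (2) and (3), $\mathbb E\|Q_i^{\mathrm T}z_i\|^2\le\rho\to0$. So it suffices to prove the first claim.

We have $\nu\sqrt d\,z_i=U^{\mathrm T}P_iw-Q_iU^{\mathrm T}w$. The second term has mean square $\nu^2d\rho=o(d)$. The squared norm of the first term is distributed as $w^{\mathrm T}\Pi w$.

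The off-diagonal part of $w^{\mathrm T}\Pi w/d$ has second moment at most $2\nu^4/d$. The diagonal part is $\sum_t(h_t/d)W_t^2$, with weights that sum to one and are at most $1/d$. Truncate $W_t^2$ at a level $L$. The truncated sum has variance at most $L^2/d$, and the remainder has mean $\mathbb E(W_1^2-L)_+$. Letting $d\to\infty$ and then $L\to\infty$ shows that the diagonal part tends to $\nu^2$ in probability. ∎

## IV. Finite-Sample Size of RPS Regions

We first bound the overlap, and then the radius.

### A. Overlap lemma

For fixed $m$, the matrix Chernoff inequality [14] bounds $\mathbb P(\Lambda\ge\tau)$ by a multiple of $d\rho^\tau$. The next lemma raises this exponent to the next integer, which is needed to reach the sharp threshold. For scalar sums, a bound of this kind is due to Schmidt, Siegel and Srinivasan [15].

**Lemma 2.** *Let $X_1,\dots,X_M$ be independent symmetric $d\times d$ matrices with $0\preceq X_i\preceq I$ and $\mathbb EX_i\preceq\rho I$. For every integer $0\le k<M$ and every real $\tau>k$,*
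$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{i=1}^MX_i\Big)\ge\tau\Big)\le d\rho^{k+1}\prod_{j=0}^k\Big(\frac{M-j}{\tau-j}\Big)^2.$$

*Proof.* For a word $\omega=(i_1,\dots,i_l)$ over $[M]$, let $|\omega|\doteq l$ and $X_\omega\doteq X_{i_l}\cdots X_{i_1}$. Call $\omega$ *critical* if it has exactly $k+1$ distinct letters and its last letter occurs only once.

At most $\binom Mk k^L$ words of length $L$ have at most $k$ distinct letters. Every other word has a unique critical prefix. Put $X\doteq\sum_iX_i$ and $\lambda\doteq\|X\|$. In the expansion of $X^L$, the words with critical prefix $\omega$ sum to $X^{L-|\omega|}X_\omega$. Therefore
$$\lambda^L\le\binom Mk k^L+\sum_{\omega\text{ critical},\ |\omega|\le L}\lambda^{L-|\omega|}\|X_\omega\|_F.$$
If $\lambda\ge\tau$, dividing by $\lambda^L$ and letting $L\to\infty$ gives
$$1\le\Xi\doteq\sum_{\omega\text{ critical}}\tau^{-|\omega|}\|X_\omega\|_F.$$

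Now build $X_\omega$ one factor at a time, starting from $\|I\|_F^2=d$. A repeated letter does not increase the Frobenius norm. For a new letter $i$, the matrix $X_i$ is independent of the current product $A$. Since $\mathbb EX_i^2\preceq\rho I$, we get $\mathbb E\|X_iA\|_F^2\le\rho\,\mathbb E\|A\|_F^2$. Hence $\mathbb E\|X_\omega\|_F^2\le d\rho^{k+1}$ for every critical word.

A critical word consists of stages $j=0,\dots,k$. Stage $j$ is a possibly empty string of the $j$ letters already used, followed by one of the $M-j$ new letters. Thus
$$\sum_{\omega\text{ critical}}\tau^{-|\omega|}=\prod_{j=0}^k\frac1{1-j/\tau}\cdot\frac{M-j}\tau=\prod_{j=0}^k\frac{M-j}{\tau-j}.$$
The claim follows from $\mathbb P(\Xi\ge1)\le\mathbb E\,\Xi^2$ and Minkowski's inequality. ∎

### B. Size bound

**Theorem 1.** *Assume A1 and A2. Let $k\ge0$ be an integer, $k<\tau<q$ and $\delta>0$. With probability at least*
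$$1-\delta-\frac{d^{k+2}}{(n-1)^{k+1}}\prod_{j=0}^k\Big(\frac{m-1-j}{\tau-j}\Big)^2,$$
*every $\theta\in\mathcal C_{p,n}$ satisfies*
$$\big\|R_n^{1/2}(\theta-\hat\theta_n)\big\|\le\frac{\nu}{1-\sqrt{\tau/q}}\sqrt{\frac d{(1-p)\,\delta\,n}}.$$

*Proof.* Sum the squares of $q$ of the inequalities in (1) and apply the triangle inequality. This gives
$$\sqrt q\,\|x\|\le\sqrt\Lambda\,\|x\|+\Big(\sum_{i=1}^{m-1}\|z_i\|^2\Big)^{1/2}.$$
By (3) and Markov's inequality, the last sum exceeds $m/\delta$ with probability at most $\delta$. By (2), Lemma 2 applies to $X_i=Q_i^{\mathrm T}Q_i$ and bounds $\mathbb P(\Lambda\ge\tau)$. Outside these two events, $\|x\|\le\sqrt{m/\delta}/(\sqrt q-\sqrt\tau)$, which is the claim. ∎

Take $k=q-1$ and $\tau=q-\frac12$. Then every design has the rate $\sqrt{d/n}$, with probability at least $1-2\delta$, once $n$ exceeds a multiple of $d^{1+1/q}$ that depends only on $m$, $q$ and $\delta$.

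## V. Boundedness of RPS Regions

In this section we show that the order $d^{1+1/q}$ is necessary, and we find the exact constant.

### A. Localization lemma

The next lemma shows that a low-dimensional subspace is unlikely to meet a randomly permuted one, unless both nearly contain the same coordinate axis.

**Lemma 3.** *Let $A$ and $B$ be orthogonal projections on $\mathbb R^n$ of ranks $a$ and $b$, with $A\mathbf 1=B\mathbf 1=0$. Let $B'\doteq P^{\mathrm T}BP$, where $P$ is a uniform permutation matrix. For $\epsilon\in(0,1)$,*
$$\mathbb P\Big(\operatorname{ran}A\cap\operatorname{ran}B'\ne\{0\},\ \ \max_tA_{tt}B'_{tt}<1-\epsilon\Big)\le\frac{C\,ab(a+b)}{\epsilon^2n^2}.$$

*Proof.* We may assume $a,b\ge1$ and $n\ge4$. Write $B'=D+N$, where $D$ is the diagonal part. A common unit vector $v$ of the two ranges gives
$$1=v^{\mathrm T}B'v\le\|ADA\|+\|ANA\|_F.$$
Moreover,
$$\|ADA\|=\|D^{1/2}AD^{1/2}\|\le\max_tA_{tt}D_{tt}+F,\qquad F^2\doteq\sum_{s\ne t}D_{ss}D_{tt}A_{st}^2.$$
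So the event in the lemma implies $F+\|ANA\|_F>\epsilon$. We have $\mathbb EF^2\le ab^2/(n(n-1))$. By Markov's inequality, it remains to prove
$$\mathbb E\|ANA\|_F^2=\sum_{s\ne t,\ s'\ne t'}A_{ts'}A_{t's}\,\mathbb E[N_{st}N_{s't'}]\le\frac{Ca^2b}{n^2}.\tag{5}$$

The expectation inside the sum depends only on the number $j\in\{2,3,4\}$ of distinct indices. Denote it by $\mu_j$, and let $(n)_j$ be the falling factorial. Row $s$ of $N$ sums to $-D_{ss}$, so
$$(n)_2\mu_2=\|N\|_F^2\le b,\qquad (n)_3\mu_3=\sum_sD_{ss}^2-\|N\|_F^2\in[-b,b],$$
$$2(n)_2\mu_2+4(n)_3\mu_3+(n)_4\mu_4=(\mathbf 1^{\mathrm T}N\mathbf 1)^2=b^2.$$
Since $b\le n$, it follows that $|\mu_j|\le Cb/n^2$ for each $j$.

By inclusion–exclusion, the coefficient of $\mu_j$ in (5) is a fixed linear combination of sums of $A_{ts'}A_{t's}$ in which some indices are identified and the remaining ones run freely. Such a sum vanishes if an index occurs only once, because $A\mathbf 1=0$. The other sums are $(\operatorname{tr}A)^2$, $\|A\|_F^2$ and $\sum_tA_{tt}^2$, each of which is at most $a^2$. This proves (5). ∎

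### B. Birthday law

A *Bernoulli set* of density $\beta$ contains each element of $[n]$ independently with probability $\beta$. We use the following standard coupling.

**(B)** If $N\to\infty$, $N/n\to0$ and $\zeta\in(0,1)$ is fixed, a uniform $N$-element subset of $[n]$ can be coupled to lie w.h.p. between Bernoulli sets of densities $(1\mp\zeta)N/n$.

To obtain it, give the elements i.i.d. uniform labels, and compare the $N$ smallest labels with the labels below the two thresholds.

**Theorem 2.** *Assume A1, and let $d^{q+1}/n^q\to c\in[0,\infty]$. Then*
$$\sup\ \mathbb P(\mathcal C_{p,n}\text{ is unbounded})\ \longrightarrow\ 1-\exp\Big(-\binom{m-1}q\,c\Big),$$
*where the supremum is over all designs satisfying A2. The probability for the impulse design has the same limit.*

*Proof.* Let $\mathcal U_i\doteq\operatorname{ran}\Pi_i$. Let $\mathcal E$ be the event that $\mathcal U_0\cap\bigcap_{i\in\mathcal I}\mathcal U_i\ne\{0\}$ for some $q$-element set $\mathcal I\subseteq[m-1]$.

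*i) Reduction to subspaces:* Suppose the region is unbounded. Take points in it with $\|x\|\to\infty$. Along a subsequence, (1) holds on a fixed $q$-element set $\mathcal I$, and $x/\|x\|\to y$. Then $\|\Pi_iUy\|=\|Q_iy\|\ge1$, so $Uy\in\mathcal U_i$ for $i\in\mathcal I$. Thus $\mathcal E$ occurs.

Conversely, let $Uy$ be a unit vector in such an intersection. For $i\in\mathcal I$, the product $z_i^{\mathrm T}Q_iy$ is a multiple of $w^{\mathrm T}(I-\Pi)\Pi_iUy=0$. Hence $\|Q_i(ry)+z_i\|^2=r^2+\|z_i\|^2$ for all real $r$. The region therefore contains a whole line if all $z_i$, $i\ge1$, are nonzero, which holds w.h.p. by Lemma 1. It suffices to study $\mathbb P(\mathcal E)$.

*ii) Coincidences of sets:* For $H\subseteq[n]$ with $|H|=N$, let $\mathcal K(H)$ be the event that some $t\in H$ belongs to at least $q$ of the sets $\sigma_i(H)$, $i\ge1$.

Replace these sets by independent Bernoulli sets of density $\beta\to0$. The events for different $t$ then become independent, each with probability $(1+o(1))\binom{m-1}q\beta^q$. Since $\mathcal K(H)$ is monotone in the sets, (B) gives
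$$\mathbb P(\mathcal K(H))\to1-\exp\Big(-\binom{m-1}qc'\Big)\tag{6}$$
whenever $N\to\infty$, $N/n\to0$ and $N^{q+1}/n^q\to c'\in[0,\infty]$.

*iii) Lower bound:* For the impulse design, $\mathcal U_i$ is spanned by the vectors $e_t-\mathbf 1/n$ with $t\in\sigma_i([d])$. So $\mathcal K([d])$ implies $\mathcal E$, and (6) applies with $c'=c$.

*iv) Upper bound:* Let $c<\infty$ and fix $\epsilon\in(0,1)$. For any design, there is a set $H$ of size $\lfloor d/(1-\epsilon)\rfloor$ that contains every $t$ with $h_t\ge1-\epsilon$.

Fix $\mathcal I$ and one index $j\in\mathcal I$. Let $A$ be the projection onto $\mathcal U_0\cap\bigcap_{i\in\mathcal I\setminus\{j\}}\mathcal U_i$, and let $a\le d$ be its rank. The dimension of the intersection of two subspaces is at most the trace of the product of their projections. Applying (2) $q-1$ times therefore yields $\mathbb Ea\le d\rho^{q-1}$.

Apply Lemma 3 conditionally on $A$, with $B'=\Pi_j$. Outside an event of probability at most $Cd\rho^{q+1}/\epsilon^2$, a nontrivial intersection produces a $t$ with $A_{tt}(\Pi_j)_{tt}\ge1-\epsilon$. We have $A\preceq\Pi_i$ for each subspace $\mathcal U_i$ used to define $A$, and $(\Pi_i)_{tt}=h_{\sigma_i^{-1}(t)}$. Hence $t\in H\cap\bigcap_{i\in\mathcal I}\sigma_i(H)$. A union bound over the exceptional events gives
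$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal K(H))+\binom{m-1}q\frac{C\,d\rho^{q+1}}{\epsilon^2}.$$
The right-hand side does not depend on the design. Its last term tends to zero, since $d\rho^q\to c$ and $\rho\to0$. Use (6) with $c'=c/(1-\epsilon)^{q+1}$, and let $\epsilon\to0$. ∎

Consequently, the sample size at which the worst-case probability of an unbounded region falls to $\delta\in(0,1)$ is asymptotically
$$n\sim\left(\frac{\binom{m-1}q}{-\log(1-\delta)}\right)^{1/q}d^{\,1+1/q}.\tag{7}$$

### C. Other co-regressors and statistics

RPS leaves the co-regressors and the shaping matrix to the user. This freedom cannot improve the exponent. For a measurable $T:\mathbb R^n\to\mathbb R$, let $\mathcal C^T$ be the region obtained when $\|S_i(\theta)\|$ is replaced by $T(P_i\varepsilon(\theta))$.

**Theorem 3.** *For the impulse design, any i.i.d. noise and any $T$, the region $\mathcal C^T$ is unbounded on an event of probability at least*
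$$p\,\Big(1-\binom m{q+1}\exp\big(-d^{q+1}/n^q\big)\Big).$$

*Proof.* Let $G_0,\dots,G_{m-1}$ be independent uniform permutation matrices, and let $w'$ be an independent noise vector. Setting $w=G_0w'$ and $P_i=G_iG_0^{\mathrm T}$ reproduces the correct joint distribution.

Let $H_i\doteq\{t:G_ie_t\in\{e_1,\dots,e_d\}\}$. Let $\mathcal F$ be the event that $\bigcap_{i\in\mathcal J}H_i\ne\emptyset$ for every $(q+1)$-element set $\mathcal J\subseteq\{0,\dots,m-1\}$.

For a fixed set $K$, $\xi\in[0,1]$ and $\beta=d/n$, Hoeffding's comparison of sampling with and without replacement [16, Theorem 4] gives
$$\mathbb E\,\xi^{|K\cap H_i|}\le(1-\beta+\beta\xi)^{|K|}.$$
Iterating this $q$ times, starting from $\xi=0$, shows that a given intersection is empty with probability at most $(1-\beta^q)^d$. Hence $\mathbb P(\mathcal F)\ge1-\binom m{q+1}e^{-d\beta^q}$.

Fix a positive integer $L$. On $\mathcal F$, let $t_{\mathcal J}$ be the least element of $\bigcap_{i\in\mathcal J}H_i$. *Mark* the index $i\in\mathcal J$ that minimizes $T(G_i(w'+Le_{t_{\mathcal J}}))$, resolving ties by the smallest $\pi(i)$.

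Every $(q+1)$-element set contains a marked index, so at least $m-q$ indices are marked. The pairs $(G_i,\pi(i))$ are exchangeable and the construction is symmetric in them. Therefore index $0$ is marked with probability at least $p\,\mathbb P(\mathcal F)$.

Suppose that $0$ is marked through $\mathcal J$, and write $G_0e_{t_{\mathcal J}}=e_j$, where $j\le d$. For $\theta=\theta^*-Le_j$ we have $P_i\varepsilon(\theta)=G_i(w'+Le_{t_{\mathcal J}})$ for all $i$. The other $q$ indices of $\mathcal J$ then exceed index $0$, so $\theta\in\mathcal C^T$.

Thus, for each $L$, the region contains a point at distance $L$ from $\theta^*$ on an event of probability at least $p\,\mathbb P(\mathcal F)$. The limit superior of these events has at least the same probability. ∎

The factor $p$ cannot be increased, since a constant $T$ gives $\mathbb R^d$ with probability $p$ and the empty set otherwise. For $n=o(d^{1+1/q})$, no statistic is asymptotically bounded more often than this trivial one.

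## VI. Worst-Case Radius of RPS Regions

We now consider
$$n=d^{\,1+1/\gamma+o(1)},\qquad\gamma\in(0,\infty)\setminus\mathbb N,\qquad k\doteq\lfloor\gamma\rfloor.\tag{8}$$
In this regime $d\rho^k\to\infty$, while $\rho$ and $d\rho^{k+1}$ are eventually bounded by a negative power of $n$.

### A. Cluster lemma

We need two published inequalities.

**(F1)** [17, Corollary 10.3]. Let $\{B_{st}\}_{s,t\in[n]}$ be symmetric $D\times D$ matrices with sum zero, $\|B_{st}\|\le R$ and $\|\frac1n\sum_{s,t}B_{st}^2\|\le v$. For a uniform permutation $\sigma$ and $\epsilon>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_sB_{s\sigma(s)}\Big)\ge\epsilon\Big)\le D\exp\Big(-\frac{\epsilon^2}{C(v+R\epsilon)}\Big).$$

**(F2)** [18, Theorem 1.1]. Let $Z$ be a symmetric $n\times n$ matrix with zero diagonal. Its principal submatrix $Z_J$ on a Bernoulli set $J$ of density $\beta$ satisfies
$$\mathbb E\|Z_J\|\le C\Big(\log n\,\max_{s,t}|Z_{st}|+\sqrt{\beta\log n}\,\max_t\|Ze_t\|+\beta\|Z\|\Big).$$

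Set $\eta\doteq(\log n)^{-4}$ and $H\doteq\{t:h_t\ge\eta\}$, so that $|H|\le d/\eta$. We compare
$$Q_i=\sum_{s=1}^nu_su_{\sigma_i(s)}^{\mathrm T}\qquad\text{with}\qquad Q_i'\doteq\sum_{s:\ s\in H,\ \sigma_i(s)\in H}u_su_{\sigma_i(s)}^{\mathrm T}.$$

**Lemma 4.** *Assume A2, (8) and $\max_th_t\le h$. Then $\|Q_i-Q_i'\|=o_P(1)$ for $i\ge1$, and $\Lambda\le kh^2+o_P(1)$.*

*Proof.* The notation $\tilde O$ hides powers of $\log n$ and constants depending on $m$ and $k$.

*i) Rows of small leverage:* Let $B_{st}\doteq u_su_t^{\mathrm T}$ for $(s,t)\notin H\times H$, and $B_{st}\doteq0$ otherwise. Then $Q_i-Q_i'=\sum_sB_{s\sigma_i(s)}$ and $\|B_{st}\|\le\sqrt\eta$. Both $\sum B_{st}B_{st}^{\mathrm T}$ and $\sum B_{st}^{\mathrm T}B_{st}$ are at most $dI$.

Since $\sum_tu_t=0$, the average of the array is $\bar B=-gg^{\mathrm T}/n^2$, where $g\doteq\sum_{t\in H}u_t$. Thus $\|n\bar B\|\le|H|/n\to0$.

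Apply (F1) to the symmetric dilations of $B_{st}-\bar B$, with $D=2d$, $R=2\sqrt\eta$ and $v=d/n$. Both $R$ and $v$ are $o(1/\log n)$, which proves the first claim.

*ii) Small inner products:* Write $s\sim t$ if $s=t$ or $|\Pi_{st}|\ge\eta$. The rows of $\Pi$ have norm at most one, so each index is related to at most $1+\eta^{-2}$ indices.

Let $Z_{st}\doteq\Pi_{st}$ if $s\not\sim t$, and $Z_{st}\doteq0$ otherwise. The absolute row sums of $\Pi-Z$ are at most $1+1/\eta$, so $\|Z\|\le2+1/\eta$. The entries of $Z$ are smaller than $\eta$ in absolute value, and its columns have norm at most one.

Let $J$ be $\bigcup_{i\ge1}\sigma_i(H)$ or one of the sets $\sigma_i^{-1}(H)$, $i\ge1$. Apply (B) to a superset of $H$ of size $\lceil d/\eta\rceil$. It shows that $J$ is w.h.p. contained in a Bernoulli set of density $\tilde O(\rho)$. By (F2), each such $J$ satisfies
$$\|Z_J\|=o_P(1).\tag{9}$$

*iii) Clusters:* Consider triples $a=(i_a,s_a,t_a)\in[m-1]\times H\times H$. Call $a$ a *link* if $\sigma_{i_a}(s_a)=t_a$. Two distinct triples $a,b$ are *adjacent* if
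$$t_a\sim t_b\qquad\text{or}\qquad(i_a=i_b\text{ and }s_a\sim s_b).\tag{10}$$
A *cluster* is a connected component of the set of links.

There are $\tilde O(d^2)$ triples, and each is adjacent to $\tilde O(d)$ others. Any $j$ distinct triples are all links with probability at most $(n-j)^{-j}$. So the expected number of connected sets of $k+1$ links is $\tilde O(d^{k+2}/n^{k+1})\to0$. The expected number of pairs of links satisfying both alternatives in (10) is $\tilde O(d^2/n^2)\to0$. Hence, w.h.p., every cluster has at most $k$ links and no such pair exists.

*iv) Norm bound:* Stack the matrices $Q_i'$ into $Q'=\sum_a(e_{i_a}\otimes u_{s_a})u_{t_a}^{\mathrm T}$, where the sum is over links. By step i), $\Lambda=\|Q'\|^2+o_P(1)$. The Gram matrices of the right and left factors are
$$G_{ab}\doteq\Pi_{t_at_b},\qquad G'_{ab}\doteq\mathbb I(i_a=i_b)\,\Pi_{s_as_b}.$$
They satisfy $\|G\|\le m$, $\|G'\|\le1$ and $\|Q'\|=\|G'^{1/2}G^{1/2}\|$.

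Let $\tilde G$ and $\tilde G'$ be their block diagonal parts with respect to the clusters. Taking a block diagonal part preserves positive semidefiniteness and does not increase the norm.

Between different clusters, $G$ agrees with the matrix $(Z_{t_at_b})$, and $G'$ agrees with $(\mathbb I(i_a=i_b)Z_{s_as_b})$. Each $t$ occurs as $t_a$ in fewer than $m$ links, so both of these matrices have norm $o_P(1)$ by (9). Hence $\|G-\tilde G\|$ and $\|G'-\tilde G'\|$ are $o_P(1)$.

For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Bounding each block by its Frobenius norm, we obtain
$$\|Q'\|^2=\|\tilde G'^{1/2}\tilde G^{1/2}\|^2+o_P(1)\le\max_{\text{clusters }K}\ \sum_{a,b\in K}G'_{ab}G_{ab}+o_P(1),$$
where an empty maximum is zero. Each diagonal term is at most $h^2$. On the event of step iii), each off-diagonal term is at most $\eta$, and the sum is at most $kh^2+k^2\eta$. ∎

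### B. The staircase

**Theorem 4.** *Assume A1, A2 and (8). Fix $h\in(0,1]$ with $kh^2<q$, and put*
$$r^*\doteq\Big(1-\frac{kh^2}q\Big)^{-1/2}.$$

*(a) For all designs with $\max_th_t\le h$ and every $\epsilon\in(0,1)$, w.h.p.*
$$\{\theta:\|x(\theta)\|\le1-\epsilon\}\subseteq\mathcal C_{p,n}\subseteq\{\theta:\|x(\theta)\|\le r^*+\epsilon\}.$$

*(b) If $h\lceil k/q\rceil\le1$, in particular if $k\le q$, there are FIR designs with $\max_th_t\le h$ for which $r_n\to r^*$ in probability. For $h=1$, the impulse design has this property.*

*Proof.* *i) Inclusions:* By (4), w.h.p. the inequalities in (1) hold strictly for all $i\ge1$ and all $\|x\|\le1-\epsilon$. This gives the inner inclusion. For a point of the region, (1) and (4) give
$$q\|x\|^2\le\Lambda\|x\|^2+q+o_P(1)(1+\|x\|).$$
The outer inclusion now follows from Lemma 4.

*ii) The design:* Let $\ell\doteq\max(1,\lceil k/q\rceil)$, $L\doteq\lfloor n/d\rfloor$ and $h'\doteq h(1-\ell/L)$. Choose $v_1,\dots,v_L$ with
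$$\sum_lv_l=0,\qquad\sum_lv_l^2=1,\qquad v_1=\dots=v_\ell=\sqrt{h'},\qquad\max_{l>\ell}|v_l|=O(L^{-1/2}).$$
To do so, first give the last $L-\ell$ entries the common value $-\ell\sqrt{h'}/(L-\ell)$. The sum of squares is then $\ell h\le1$. Add to these entries a suitable multiple of a zero-sum vector of signs with at most one zero.

Drive an FIR system of order $d$ with pulses of heights $v_1,\dots,v_L$, spaced $d$ steps apart. Then $\varphi_{(l-1)d+j}=v_le_j$ for $l\in[L]$ and $j\in[d]$, and the remaining regressors vanish. Here $u_t=\varphi_t$. For large $d$, the leverages are at most $h$ and $H=[\ell d]$. If $k=0$, part (b) now follows from (a), so let $k\ge1$.

*iii) A long direction:* Choose a $k$-element set $\mathcal B_1\subseteq[\ell]\times[q]$. Let $\mathcal B_1,\dots,\mathcal B_q$ be its cyclic shifts in the second coordinate. Every $i\in[q]$ occurs as a second coordinate exactly $k$ times in total.

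Say that $j\in[d]$ *realizes* $\mathcal B_a$ if $(l-1)d+j\in\sigma_i(H)$ for all $(l,i)\in\mathcal B_a$. By (B), the sets $\sigma_i(H)$ contain w.h.p. independent Bernoulli sets of density $d/(2n)$. For those sets, the number of $j$ realizing $\mathcal B_a$ is binomial with mean $d(d/2n)^k\to\infty$. So w.h.p. there are distinct $j_1,\dots,j_q$ such that $j_a$ realizes $\mathcal B_a$.

Let $y\doteq q^{-1/2}\sum_ae_{j_a}$. For each $i\in[q]$, the vector $Q_i'y$ is $h'/\sqrt q$ times a sum of at least $k$ standard basis vectors, possibly repeated. By Lemma 4,
$$\|Q_iy\|^2\ge kh^2/q-o_P(1),\qquad i\in[q].$$
For fixed $0<r<r^*$, (4) then gives w.h.p. $\|Q_i(ry)+z_i\|^2>r^2$ for all $i\in[q]$. Hence $r_n\ge r$ w.h.p.

*iv) The impulse design:* Here $h=\ell=1$. The leverages for $t>d$ equal $d/(n(n-d))$, so $H=[d]$ for large $d$. The first $d$ rows of $U$ form the matrix $(I_d-\mathbf 1\mathbf 1^{\mathrm T}/n)^{1/2}$, which is within $d/n$ of $I_d$ in norm. Thus $Q_i'$ is within $o(1)$ of the matrix in step iii), and the same argument applies. ∎

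Without any restriction on the design, the worst-case relative radius is therefore $\sqrt{q/(q-k)}$ for $k<q$. By Theorem 2, it is infinite for $k\ge q$. In contrast, if the largest leverage tends to zero, however slowly, then $r_n\to1$ in probability throughout (8), even for $q=1$.

## VII. Ellipsoidal Outer-Approximation

The EOA of [4] is a ball centered at zero in the coordinate $x$. Its size is determined by the $q$th largest value of $m-1$ semidefinite programs, where an infeasible program has value $+\infty$. The $i$th program is the Lagrangian dual of maximizing $\|S_0(\theta)\|^2$ subject to $\|S_0(\theta)\|^2\le\|S_i(\theta)\|^2$. Because it treats each permutation separately, the EOA loses the benefit of a larger $q$.

**Corollary 1.** *Assume A1 and A2.*

*(a) If $d^2/n\to c\in[0,\infty]$, the worst-case probability that the EOA equals $\mathbb R^d$ tends to $\mathbb P(\mathrm{Bin}(m-1,1-e^{-c})\ge q)$. The impulse design attains this limit.*

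*(b) Assume (8), $\max_th_t\le h$ and $kh^2<1$. Then the relative radius of the EOA is at most $(1-kh^2)^{-1/2}+o_P(1)$. If $kh\le1$, this value is attained by FIR designs.*

*Proof.* The upper left block of the constraint in the $i$th program is $-I+\lambda(I-Q_i^{\mathrm T}Q_i)$, with $\lambda\ge0$, and its lower right entry can be made arbitrarily large. So the program is infeasible exactly when $\|Q_i\|=1$. These events are independent and equally likely. Each is the event $\mathcal E$ of Theorem 2 for $(m,q)=(2,1)$, which proves (a).

If $z_i\ne0$, the primal problem is strictly feasible at $x=0$. Strong duality then holds, since there is a single quadratic constraint [19, Appendix B]. Up to ties, each feasible set is an RPS region with $(m,q)=(2,1)$. The proof of Theorem 4 does not depend on how ties are resolved, so it applies to each of these sets and gives (b). ∎

For example, take the impulse design, $q\ge2$ and $1<\gamma<2$. The RPS region then has limiting relative radius $\sqrt{q/(q-1)}$, while its EOA is w.h.p. the whole space.

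## VIII. Numerical Examples

The values below are evaluations of formulas, not simulations.

First take $m=10$, $q=1$ and $n=250$, the values used in [4], but with the impulse design of order $d=10$ and a noise that has a density. The event $\mathcal K([d])$ has probability
$$1-\Big[\tbinom{240}{10}\Big/\tbinom{250}{10}\Big]^9\approx0.976.$$
Almost surely $z_i\ne0$ unless $\sigma_i([d])=[d]$, which has negligible probability. So the region is unbounded with probability above $0.97$. The limit in Theorem 2, with $c=0.4$, is $0.973$.

Next let $p=0.9$, $d=100$ and $\delta=0.05$. Formula (7) gives $n\approx1.8\cdot10^6$ for $(m,q)=(10,1)$, and $n\approx5.8\cdot10^4$ for $(m,q)=(20,2)$.

Finally, the table lists the limiting worst-case relative radii for $n=d^{\alpha}$. All of the regions have confidence level $0.9$.

| Range of $\alpha$ | RPS $(10,1)$ | RPS $(20,2)$ | RPS $(30,3)$ | EOA, any $q$ |
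|---|---|---|---|---|
| $\alpha>2$ | $1$ | $1$ | $1$ | $1$ |
| $3/2<\alpha<2$ | $\infty$ | $\sqrt2$ | $\sqrt{3/2}$ | $\infty$ |
| $4/3<\alpha<3/2$ | $\infty$ | $\infty$ | $\sqrt3$ | $\infty$ |
| $1<\alpha<4/3$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

## IX. Conclusions

RPS needs no excitation or coherence condition beyond identifiability, at the price of order $d^{1+1/q}$ samples. We determined the exact constant of this threshold and the worst-case radii above it, and showed that the impulse response experiment attains both. Increasing $m$ and $q$ in proportion leaves the coverage unchanged and lowers the exponent, but the standard EOA does not inherit this gain. We have not determined the limiting radius at integer $\gamma$, or the sharp radius under a leverage bound $h<1$ when $h\lceil k/q\rceil>1$.
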